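# Infinite Width Graph Neural Networks: How Much Depth Does Benign Overfitting Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An infinitely wide Fully-Connected Net can memorize noisy labels at no cost in test error. This work determines that cost for Graph Neural Networks on transductive Node Regression, optimized over all infinite width architectures of a given depth that end in a graph convolution. The cost is governed by one graph invariant $\chi_R$, the error of the best inverse of the adjacency matrix with range $R$. On planar graphs and graphs of bounded doubling dimension, the optimal cost at depth $L$ lies between constant multiples of $\chi_R$ at two radii proportional to $L$. It has order exactly $1/L$ on lattices, decays exponentially if the adjacency matrix has a spectral gap at zero, and does not decay if its nullity is linear. On random regular graphs, for bounded kernels, it lies between orders $L^{-2}$ and $L^{-1}$, uniformly in the degree. A weaker lower bound holds for every graph, width and optimizer. It characterizes the bounded-degree graphs on which benign overfitting is possible at a fixed depth.

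## 1 Introduction

Cobanoglu (2023) derives the Gaussian Process (GNNGP) and the Neural Tangent Kernel (GNTK) of several Graph Neural Networks (GNNs). That paper reports that overparametrized GNNs seem to overfit more readily than Fully-Connected Nets (FCNs). It calls for a study of the kernel's spectrum, which it links to the choice of adjacency matrix.

For FCNs, harmful overfitting can be removed by design. With a suitable activation function, a shallow infinite width net interpolates noisy labels and is still consistent (Haas et al., 2023). We ask how well the *best* GNN can do. The contributions are:

- a lower bound on the test error caused by memorization, for every architecture ending in a graph convolution and every feature dimension (Theorem 3.1);
- an architecture that matches it, up to constant factors in the error and the depth (Theorem 3.2);
- a lower bound on sparse random graphs that does not weaken as the degree grows (Theorem 3.3);
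- a lower bound for finite networks and arbitrary training rules (Theorem 3.4).

### 1.1 Notation

The graph $G_n$ has node set $[n]$, and $B_R(t)$ is the ball of radius $R$ around a node or set $t$. We write $e_t$ for a standard basis vector and $\mathbf 1_J$ for the coordinate projection onto $J$. The adjacency matrix is

$$A=(D+\gamma I)^{-1/2}(A_{0\text{-}1}+\gamma I)(D+\gamma I)^{-1/2},$$

with degree matrix $D$ and a fixed self-loop weight $\gamma>0$. It is symmetric and $\|A\|\le1$. The case $\gamma=1$ is that of Kipf and Welling (2017).

A graph sequence is *sparse* if $\frac1n\sum_t|B_R(t)|^2$ is bounded for each $R$. Limits are taken as $n\to\infty$ with the depth $L\ge1$ fixed. We put $\ell=2L+1$.

### 1.2 Graph Neural Networks as Local Maps Followed by a Convolution

Each node has a class from a fixed finite set. The graph and the classes are deterministic; in a random graph model we condition on them. The features $x_t$ are independent, and their law may depend in any way on $n$ and on the class of $t$.

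Each node joins the training set $S$ independently with probability $p\in(0,1)$. Labels are $y_t=f^*_t+\varepsilon_t$, where $f^*$ is a function of the graph, classes and features. The noise is i.i.d., independent of everything else, with mean zero and variance $\sigma^2>0$.

**Definition 1.1 (Depth $L$).** Let $b_j$ be the subgraph induced on $B_L(j)$, rooted at $j$, with its features, up to isomorphism. A *network of depth $L$* has output $Az$, where $z_j=\zeta(b_j)$ for some function $\zeta$. A *kernel of depth $L$* is

$$\Theta=AKA^T,\qquad K_{ij}=\langle\psi(b_i),\psi(b_j)\rangle,$$

where $\psi$ is a measurable map into a separable Hilbert space and may depend on $n$.

We write $\psi_j=\psi(b_j)$ and $\phi_i=\sum_jA_{ij}\psi_j$, so that $\Theta_{ij}=\langle\phi_i,\phi_j\rangle$.

The GNNGP, the GNTK and their Skip-Concatenate versions have this form. The hidden layers are unrestricted and may use attention. Only the last operation is prescribed.

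## 2 Related Work

Infinite width graph kernels were developed by Du et al. (2019), Niu et al. (2023) and Cobanoglu (2023), following Jacot et al. (2018).

The closest work on overfitting in GNNs concerns specific linear models. Shi et al. (2024) observe double descent in the label ratio and compute the risk of a linear graph convolution on the contextual stochastic block model by the replica method, including the effect of self-loops. Duranthon and Zdeborová (2024) obtain asymptotic errors and interpolation peaks for a single-layer model. Ayday et al. (2025) give exact errors for regularized linear graph filters. A recent preprint (arXiv:2612.49365) also concerns interpolation in deep GNNs; its results are not used or compared here. We are not aware of an earlier bound that is optimized over architectures.

Without a graph, benign overfitting occurs in high dimension (Bartlett et al., 2020) and fails for Sobolev kernels in fixed dimension (Rakhlin and Zhai, 2019; Buchholz, 2022). Holzmüller (2021) and Ghosh and Belkin (2023) give distribution-free lower bounds in terms of the number of parameters. Those bounds vanish at infinite width.

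Three ingredients below come from elsewhere:

- Theorem 3.2 uses the spiky-smooth kernels of Haas et al. (2023).
- The invariant $\chi_R$ is a graph version of the Christoffel function at zero (see Nevai, 1986).
- Theorem 3.1 uses padded decompositions from metric geometry.

The leave-one-out identities of Appendix A.1 are standard.

## 3 Overfitting of Infinite Width Graph Neural Networks

### 3.1 Recap: Kernel Regression

For a ridge $\lambda>0$ put $M=\Theta+\lambda I$. The predictor is $\hat f=\Theta_{[n],S}M_{SS}^{-1}y_S$. For every node $t$ define

$$w_t=M_{S\setminus t,S\setminus t}^{-1}M_{S\setminus t,t},\qquad s_t=M_{tt}-M_{t,S\setminus t}w_t,\qquad \eta_t=1-\frac{\lambda}{s_t}\in[0,1],$$

and extend $w_t$ by zero to $[n]$. None of these depends on whether $t\in S$. Then

$$\hat f_t=w_t\cdot y\quad(t\notin S),\qquad \hat f_t=\eta_ty_t+(1-\eta_t)\,w_t\cdot y\quad(t\in S).$$

Thus $\eta_t$ measures how far a training node memorizes its own label. The excess test risk satisfies

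$$\mathcal R:=\frac{\mathbb E\sum_{t\notin S}(\hat f_t-f_t^*)^2}{(1-p)n}\ \ge\ \sigma^2V,\qquad V:=\frac1n\sum_t\mathbb E\|w_t\|^2 .$$

The quantity $V$ increases as $\lambda$ decreases. We define the case $\lambda=0$ by the limit $\lambda\downarrow0$. For the GNTK, this is the mean prediction of the infinite width network trained to convergence.

### 3.2 Local Inverses of the Adjacency Matrix

**Definition 3.1.** For a node $t$ and a radius $R$,

$$\chi_R(t)=\min_{\operatorname{supp}z\subseteq B_R(t)}\|Az-e_t\|^2,\qquad \chi_R=\frac1n\sum_t\chi_R(t).$$

By orthogonal projection,

$$\chi_R(t)=\max\{u_t^2:\ \|u\|\le1,\ Au=0\text{ on }B_R(t)\}.\tag{1}$$

An FCN has $A=I$ and hence $\chi_R=0$.

Kernel regression inverts a matrix over the entire training set, so its response to one label need not be local. The next theorem shows that the local quantity $\chi_R$ nevertheless bounds its error from below.

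### 3.3 Decomposable Graphs

A graph is *$\beta$-decomposable* if, for every integer $r\ge1$, it has a random partition into clusters of diameter at most $\beta r$ such that each ball $B_r(t)$ lies in a single cluster with probability at least $1/2$. Diameters are measured in the whole graph.

Graphs excluding a fixed minor, such as planar graphs, are decomposable with $\beta$ depending only on the minor (Klein et al., 1993; see Lee and Naor, 2005). Graphs of bounded doubling dimension are decomposable with $\beta$ depending only on the dimension (Gupta et al., 2003).

**Theorem 3.1 (Lower bound).** *Let $G_n$ be sparse and $\beta$-decomposable. For every kernel of depth $L$ and every $\lambda\ge0$,*

$$V\ \ge\ \frac p{28}\cdot\frac1n\sum_t\mathbb E[\eta_t^2]\;\chi_{\beta(4L+4)}(t)-o(1).$$

*The $o(1)$ term is uniform in the kernel, the ridge and the feature laws.*

*Proof sketch.* If $V$ is small, a dimension count shows that the columns of $M$ indexed by any $J\subseteq S$ span nearly the coordinate subspace of $J$. Take $J$ deep inside half of the clusters. A solution of $Au=0$ in such a cluster interacts with these columns only through features far from $J$. It is therefore as nearly orthogonal to them as its copy in an unused cluster. By (1), however, such solutions have mass on $J$. The proof is given in A.2.

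### 3.4 An Optimal Architecture

Fix $\delta\in(0,1/2]$ and call the label of $t$ *memorized* if $\eta_t\ge1-\delta$. The *cost* of a kernel and ridge is

$$\mathcal C=\frac{\mathcal R}{\sigma^2}+\frac1n\sum_t\mathbb P(\eta_t<1-\delta).$$

It is small when nearly all labels are memorized and the test error is nearly optimal.

We call a target *realizable* if $f^*=A\Psi\omega$, where $\|\omega\|$ is bounded and the rows of $\Psi$ are a bounded function of $b_j$ with values in $\mathbb R^q$, for fixed $q$.

**Theorem 3.2 (Upper bound).** *Let $G_n$ have bounded degree, let the feature laws on $\mathbb R^{d_0}$ have no atoms, and let the target be realizable. If $L\ge2R+2$, there is a uniformly bounded kernel of depth $L$, independent of $\omega$, which with $\lambda=\delta/8$ has*

$$\mathcal C\le C\delta^{-3}\chi_R+o(1).$$

*The constant $C$ is absolute.*

*Proof sketch.* Give each node nearly orthogonal random features and pass them through the best local inverse of $A$. The resulting kernel is close to the identity, apart from a part of rank $q$ that learns the target. The proof is given in A.3.

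**Corollary 3.1 (Optimal cost).** *Under the assumptions of both theorems, the infimum $\mathcal C_L$ of the cost over all kernels of depth $L\ge2$ and all ridges satisfies*

$$\frac p{112}\,\chi_{\beta(4L+4)}-o(1)\ \le\ \mathcal C_L\ \le\ C\delta^{-3}\,\chi_{\lfloor L/2\rfloor-1}+o(1).$$

The lower bound follows from Theorem 3.1 because $\mathbb E[\eta_t^2]\chi_R(t)\ge\frac14\big(\chi_R(t)-\mathbb P(\eta_t<1-\delta)\big)$.

### 3.5 Locally Tree-Like Graphs

Sparse random graphs contain large expanders and are not decomposable. Call a sequence *$\Delta$-tree-like* if its degrees are at most $\Delta$ and, for each $R$, all but $o(n)$ of its $R$-balls are those of the $\Delta$-regular tree. Random regular graphs are an example.

**Theorem 3.3 (Lower bound uniform in the degree).** *Let $\gamma=1$ and let $\Delta\ge3$ be an integer. Take a kernel of depth $L$ with $K_{jj}\le\kappa|B_L(j)|$ for a constant $\kappa$. Fix $\lambda>0$ and put $\eta=\liminf\frac1n\sum_t\mathbb E\eta_t$.*

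*(a) If $G_n$ is $\Delta$-tree-like, then*

$$\liminf V\ \ge\ \frac{p\,\eta^2}{150\,(L+1)^2}.$$

*(b) If $G_n$ is sparse and converges locally to the Poisson Galton–Watson tree of mean $\Delta$, the same bound holds after subtracting $C\Delta^{-1/12}$, with $C$ absolute.*

*Both bounds also hold for $V$ at every smaller ridge, including zero.*

Part (b) covers Erdős–Rényi graphs and stochastic block models with equal expected degrees.

*Proof sketch.* We pass to a cyclic cover with $O(L)$ levels. It looks locally like $G_n$, but contains large sets that are far apart. The weights $w_t$ are lifted to the cover, and the dimension count is done there. A solution of $Au=0$ needs about $L^2$ steps to leave a band of $L$ levels. The proof is given in A.4.

**Corollary 3.2.** *Let $G_n$ be $\Delta$-tree-like with $\Delta\ge3$ and $\gamma=1$. Suppose $\|x_t\|^2\le Cd_0$, and $X^TX/d_0\succeq cI$ with probability tending to one, for constants $c,C>0$. Then ridgeless regression with the $L$-layer ReLU GNNGP or GNTK, with or without Skip-Concatenate Connections, has*

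$$\liminf\mathcal R\ge \frac{\sigma^2p}{150(L+1)^2}.$$

### 3.6 Finite Width and Arbitrary Training

A *supervised rule* chooses $\zeta$ from the graph, the classes, $S$, $y_S$, the features in $B_{L+1}(S)$ and an independent seed. Gradient Descent and Adam on a training loss are such rules, at any width and with any form of feature learning.

**Theorem 3.4 (Any network).** *Let $G_n$ be any graph sequence. Suppose $f^*_t$ involves only features in $B_{L+1}(t)$ and $\mathbb E\|f^*\|^2=O(n)$. Every supervised rule for networks of depth $L$ satisfies*

$$\frac1n\mathbb E\Big[\sum_{t\in S}(\hat f_t-y_t)^2+\sum_{t\notin S}(\hat f_t-f_t^*)^2\Big]\ \ge\ \frac{\sigma^2p}{n}\sum_t(1-p)^{|B_{4L+4}(t)|}\chi_{2L+1}(t)-o(1).$$

The proof is given in A.5. Overfitting is *benign* if the left side tends to zero.

**Corollary 3.3.** *With bounded degrees, atomless features and a realizable target, benign overfitting is possible at some fixed depth if and only if $\chi_R\to0$ for some fixed $R$.*

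## 4 Examples

**Proposition 4.1.**

1. *On the torus $(\mathbb Z/k\mathbb Z)^d$ with $\gamma=1$ and $k$ large, $\frac1{8R+12}\le\chi_R\le\frac{C_d}{R+1}$.*
2. *On $\Delta$-tree-like graphs with $\Delta\ge3$ and $\gamma=1$, $\frac1{2R+3}\le\lim\chi_R\le\frac4{R+1}$.*
3. *If $A$ has no eigenvalue in $(-g,g)$, then $\chi_R\le(1-g^2)^R$.*
4. *Always $\chi_R\ge\frac1n\dim\ker A$.*

The proof is given in A.6. Together with Section 3 this gives the following rates for fixed $p$ and $\delta$.

| Graphs of bounded degree | Optimal cost at depth $L$ |
|---|---|
| No edges (FCN) | $0$ |
| Spectral gap at zero, for example $A$ uniformly positive definite | $O(e^{-cL})$ |
| Lattices, Kipf–Welling adjacency | of order exactly $1/L$ |
| Random regular graphs, Kipf–Welling adjacency, bounded kernels and fixed ridge | between $c/L^2$ and $C/L$, uniformly in the degree |
| Decomposable, with $\dim\ker A\ge\nu n$ | at least $p\nu/112$ at every depth |

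## 5 Discussion & Conclusion

The difference between GNNs and FCNs suggested by Cobanoglu (2023) persists under every choice of hidden layers. To store a label without disturbing other nodes, a network must undo its final graph convolution. Its depth limits how well it can do so, and neither width nor feature dimension removes this limit. Positive definiteness of $A$ is not necessary: with ordinary self-loops, sufficient depth makes the cost arbitrarily small on lattices and random regular graphs.

Two questions on tree-like graphs remain open. The exponent of $L$ is located only between one and two, and Theorem 3.3 needs a bounded kernel. The results also do not cover output layers that bypass or learn the aggregation, or statistics pooled over the whole graph, as in Batch Normalization.

## A Appendix

### A.1 Leave-One-Out Vectors and a Dimension Count

Let $\lambda>0$ and $v_t=e_t-w_t$. By definition,

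$$(Mv_t)_k=0\ \ (k\in S\setminus t),\qquad (Mv_t)_t=s_t=v_t^TMv_t,\qquad \lambda\|v_t\|^2\le s_t\le\Theta_{tt}+\lambda .$$

For $t\in S$ this gives $v_t=s_tM_{SS}^{-1}e_t$. For $t\notin S$, the vector $v_t-e_t$ is supported on $S$. Hence the $v_t$ form a basis of $\mathbb R^n$.

For $J\subseteq S$ define

$$Nu=u-\sum_{i\in J}(1-\eta_i)u_iv_i .$$

Since $(1-\eta_i)s_i=\lambda$,

$$(MNu)_k=(\Theta u)_k\ \ (k\in J),\qquad (MNu)_k=(\Theta u)_k+\lambda u_k\ \ (k\in S\setminus J).\tag{2}$$

The next lemma uses only linear algebra.

**Lemma A.1.** *On any finite index set, take vectors $w_i$, numbers $\eta_i\in[0,1]$ and a subset $J$. Define $v_i$ and $N$ as above. Let $\Pi$ project orthogonally onto $\{v_i:i\notin J\}^\perp$, and put*

$$a=\sum_{i\notin J}\|w_i\|^2,\qquad b=\sum_{i\in J}\|w_i\|^2.$$

*Then $\sum_{i\notin J}\Pi_{ii}\le a$, and every matrix $U$ with $\|U\|\le1$ satisfies*

$$\Big(\sum_{t\in J}\eta_t^2\|U^Te_t\|^2\Big)^{1/2}\le\sqrt a+\sqrt b+\|\Pi NU\|_F .$$

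*Proof.* For $i\notin J$ we have $\Pi e_i=\Pi w_i$, which gives the first claim. Since $\operatorname{tr}\Pi\ge|J|$,

$$\|\mathbf 1_J(I-\Pi)\|_F^2=|J|-\operatorname{tr}\Pi+\sum_{i\notin J}\Pi_{ii}\le a.$$

Write $N=N_0+N_1$, where $N_0$ is diagonal with entries $\eta_i$ on $J$ and $1$ elsewhere, and $N_1=\sum_{i\in J}(1-\eta_i)w_ie_i^T$. Then $\|N_1\|_F^2\le b$. The left side of the second claim equals $\|\mathbf 1_JN_0U\|_F$, and

$$\|\mathbf 1_JN_0U\|_F\le\|\mathbf 1_J(I-\Pi)\|_F+\|\Pi N_1U\|_F+\|\Pi NU\|_F.\qquad\blacksquare$$

### A.2 Decomposable Graphs (Theorem 3.1)

It suffices to treat $\lambda>0$, since the error term will not depend on $\lambda$.

**Clusters.** Draw a partition with $r=4L+4$, independently of the data. The *core* of a cluster $C$ is $C^\circ=\{t:B_r(t)\subseteq C\}$. The *type* of $C$ is its induced subgraph with the classes and the core marked, up to isomorphism.

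Pair up clusters of equal type, leaving at most one cluster of each type unpaired. For any $k_0$, clusters of size at most $k_0$ have finitely many types. By sparsity, larger clusters contain $O(n/k_0)$ nodes in total. So unpaired clusters contain $o(n)$ nodes.

In each pair, declare one cluster *active* by a fair coin. Let $J$ be the set of labeled nodes in active cores. Condition on the partition, the coins and $S$.

Let $P_C$ project orthogonally onto

$$\mathcal K_C=\{u:\ \operatorname{supp}u\subseteq B_{\ell+1}(C^\circ),\ \ Au=0\text{ on }B_\ell(C^\circ)\}.$$

For $t\in C^\circ$, the entry $(P_C)_{tt}$ is the squared distance from $e_t$ to $\{Az:\operatorname{supp}z\subseteq B_\ell(C^\circ)\}$. Since $B_\ell(C^\circ)\subseteq B_{\beta r}(t)$,

$$(P_C)_{tt}\ge\chi_{\beta r}(t).\tag{3}$$

Let $P$ be the sum of the $P_C$ over active clusters. It is an orthogonal projection.

**Comparison with the inactive copy.** Put $Q=M_{[n],J}$ and $\Gamma=Q^TQ$. The columns of $Q$ are independent and orthogonal to all $v_i$ with $i\notin J$. Therefore $\Pi=Q\Gamma^{-1}Q^T$. By (2),

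$$\|\Pi NP\|_F^2=\sum_{C\text{ active}}\operatorname{tr}(H_C\Gamma^{-1}),\qquad H_C:=\Theta_{J,[n]}P_C\Theta_{[n],J}.$$

Fix an active cluster $C$ with partner $C'$. Let $\Gamma_-$ be the Gram matrix of $Q$ after deleting the rows in $(C\cup C')\setminus J$. It dominates $M_{JJ}^2$ and is invertible. For $H\succeq0$ set

$$h(H)=\operatorname{tr}\big(H(\Gamma_-+H)^{-1}\big)=|J|-\operatorname{tr}\big(\Gamma_-(\Gamma_-+H)^{-1}\big).$$

This function is increasing in the positive semidefinite order. We use three facts.

*First,* $H_C\preceq\Theta_{J,[n]}\Theta_{[n],J}\preceq\Gamma$. Hence $\Gamma_-+H_C\preceq2\Gamma$, and

$$\operatorname{tr}(H_C\Gamma^{-1})\le2h(H_C).$$

*Second,* $\mathbb Eh(H_C)=\mathbb Eh(H_{C'})$. To see this, for $u\in\mathcal K_C$ put

$$Y_u=\sum_iu_i\phi_i=\sum_j(Au)_j\psi_j,$$

so that $(\Theta u)_k=\langle\phi_k,Y_u\rangle$. The vector $Au$ is supported at distances $\ell+1$ and $\ell+2$ from $C^\circ$. The family $(Y_u)$ therefore uses only features at distances in $[L+2,3L+3]$ from $C^\circ$.

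On the other hand, $\Gamma_-$ and $(\phi_k)_{k\in J}$ use only features within distance $L+1$ of $J$ or of $[n]\setminus(C\cup C')$. These lie at distance at most $L+1$ or at least $3L+4$ from $C^\circ$. The same statements hold for $C'$. Thus each of the two families $(Y_u)$ is independent of $(\Gamma_-,(\phi_k)_{k\in J})$. They have the same law, because the types agree.

*Third,* $C'\cap J=\emptyset$ gives $H_{C'}\preceq\Gamma-\Gamma_-$. Hence

$$h(H_{C'})\le\operatorname{tr}\big((\Gamma-\Gamma_-)\Gamma^{-1}\big)=\sum_{i\in(C\cup C')\setminus J}\Pi_{ii}.$$

Summing over pairs and using Lemma A.1 yields $\mathbb E\|\Pi NP\|_F^2\le2\,\mathbb Ea$.

**Conclusion.** Remove the conditioning. Lemma A.1 with $U=P$ and Minkowski's inequality give

$$\mathbb E\sum_{t\in J}\eta_t^2P_{tt}\le\Big((1+\sqrt2)\sqrt{\mathbb Ea}+\sqrt{\mathbb Eb}\Big)^2\le7\,\mathbb E(a+b)=7nV.$$

Apart from the $o(n)$ loss due to unpaired clusters, each node lies in an active core with probability at least $1/4$. This event, the event $t\in S$ and the variable $\eta_t$ are independent. Now (3) gives the theorem. $\blacksquare$

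### A.3 The Optimal Architecture (Theorem 3.2)

**Construction.** Let column $t$ of $Z$ be the minimizer of least norm in Definition 3.1. It is determined by the graph on $B_{R+2}(t)$. Rescale $\Psi$ by a constant so that the rows of $A\Psi$ have norm at most one. Let $\xi$ be the feature map of a Gaussian kernel, and set

$$\psi_j=\Big(\sum_tZ_{jt}\,\xi(x_t),\ \Psi_j\Big).$$

This is a function of the ball $B_{2R+2}(j)$. It is uniformly bounded, since bounded degree allows only finitely many such balls as graphs.

The features are almost surely distinct. For fixed $n$, the Gram matrix of the $\xi(x_t)$ therefore tends to $I$ as the bandwidth tends to zero. The bounds below survive this limit up to $o(1)$, by continuity and bounded convergence. So we may compute with

$$\Theta=WW^T+A\Psi\Psi^TA,\qquad W=AZ.$$

Let $r_i$ be the norm of row $i$ of $W-I$, and put $E=\sum_{i\in S}r_i^2$. Then $\mathbb EE=pn\chi_R$. By Mirsky's inequality, the singular values $\mu_k$ of the row submatrix $W_S$ satisfy

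$$\sum_k(\mu_k-1)^2\le E.\tag{4}$$

**Variance.** The map $x\mapsto(\lambda+x^2)^{-1}$ is $\lambda^{-3/2}$-Lipschitz. Adding the second term of $\Theta$ changes $M_{SS}^{-1}$ by a matrix of rank at most $q$ and norm at most $1/\lambda$. Therefore

$$\big\|M_{SS}^{-1}-(1+\lambda)^{-1}I\big\|_F^2\le2\lambda^{-3}E+2q\lambda^{-2}.$$

We have $\Theta_{ii}\le1+(1+r_i)^2$. If $i\in S$ and $r_i\le1$, then $s_i\le6$ and

$$\|w_i\|^2\le36\sum_{k\ne i}(M_{SS}^{-1})_{ik}^2.$$

If $r_i>1$, then $\|w_i\|^2\le\Theta_{ii}/\lambda\le5r_i^2/\lambda$. Since $pnV=\mathbb E\sum_{i\in S}\|w_i\|^2$, we obtain

$$V\le77\lambda^{-3}\chi_R+o(1).$$

**Bias.** Because $v_i$ does not depend on whether $i\in S$, the squared bias equals $\frac1{pn}\mathbb E\sum_{i\in S}(v_i\cdot f^*)^2$. Moreover,

$$\sum_{i\in S}(v_i\cdot f^*)^2=\sum_{i\in S}s_i^2(M_{SS}^{-1}f_S^*)_i^2\le\frac{\max_is_i^2}{\lambda}\,f_S^{*T}M_{SS}^{-1}f_S^*\le\frac{\max_is_i^2}{\lambda}\|\omega\|^2.$$

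The squared bias is thus $O(1/n)$.

**Memorization.** Let $\Pi_0$ project onto the eigenvectors of $\Theta_{SS}$ with eigenvalue below $1/4$. By (4), $\operatorname{tr}\Pi_0\le4E$. For $t\in S$,

$$1-\eta_t=\lambda(M_{SS}^{-1})_{tt}\le4\lambda+(\Pi_0)_{tt}.$$

With $\lambda=\delta/8$, at most $8E/\delta$ labeled nodes have $\eta_t\le1-\delta$. The second term of the cost is therefore at most $8\chi_R/\delta$. $\blacksquare$

### A.4 Locally Tree-Like Graphs (Theorem 3.3 and Corollary 3.2)

**Lemma A.2.** *On the $\Delta$-regular tree with $\Delta\ge3$ and $\gamma=1$, let $g$ be the radial solution of $Ag=0$ with value $1$ at the root. Let $a_d$ be its squared norm on the sphere of radius $d$. Then $a_0=1$, $a_d\le12/7$ and $a_d+a_{d+1}\ge1/2$.*

*Proof.* Put $k=\Delta-1$ and $g_d=k^{d/2}g(d)$. Then $g_1=-\sqrt k/\Delta$ and $g_{d+1}+k^{-1/2}g_d+g_{d-1}=0$. This recursion conserves

$$g_d^2+k^{-1/2}g_dg_{d+1}+g_{d+1}^2=1-\Delta^{-2}.$$

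Since $k\ge2$, it follows that $g_d^2\le8/7$ and $g_d^2+g_{d+1}^2\ge1/2$. Finally, $a_d=(\Delta/k)g_d^2$ for $d\ge1$. $\blacksquare$

**The cover.** Put $m=2\ell+2=4L+4$ and fix signs $\tau_{ij}=-\tau_{ji}\in\{\pm1\}$. The graph $\tilde G$ has nodes $(i,h)$ with $h\in\mathbb Z_{2m}$, and edges $(i,h)\sim(j,h+\tau_{ij})$ for $i\sim j$. Let $\tilde A$ be its adjacency matrix and $\tilde n=2mn$. Define

$$\Omega=\{(i,h):|h|\le2\ell\},\qquad \tilde J=\{(i,h):i\in S,\ |h|\le\ell\},\qquad F_r=(I-\tilde A\mathbf 1_\Omega\tilde A)^r.$$

Then $0\preceq F_r\preceq I$, the matrix $F_r$ has range $2r$ in the graph metric, and

$$\|\mathbf 1_\Omega\tilde AF_r\|^2\le\max_{0\le x\le1}x(1-x)^{2r}\le\frac1{2r}.\tag{5}$$

**Lemma A.3.** *Let $G_n$ be sparse, and suppose that for each $R$ all but $o(n)$ of its $R$-balls are trees. Take a kernel and ridge as in Theorem 3.3. For every $\epsilon>0$ there is $r$ such that, for all large $n$ and all signs,*

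$$V\ge\frac p{2\tilde n}\sum_t\sum_{|h|\le\ell}\mathbb E[\eta_t^2]\,\|F_re_{(t,h)}\|^2-\epsilon.$$

*Proof.* We may assume $V\le1$. We will choose large integers $r,k_0,k_1,k_2$ in this order. Put $\rho=2r+\ell+2$. Call a node $t$ *good* if:

- $|B_{2\rho}(t)|\le k_0$;
- the type of $B_{2\rho}(t)$, with its classes, occurs at least $\sqrt n$ times;
- $B_{2\rho k_1+\rho}(t)$ is a tree with at most $k_2$ nodes.

By sparsity, the fraction of bad nodes is $O_\rho(1/k_0)+O_{\rho,k_1}(1/k_2)+o(1)$.

*Step 1: lifting the weights.* For $R\in\{2\rho,4\rho,\dots,2\rho k_1\}$, let $w_i^{\rm sh}$ be the restriction of $w_i$ to distances in $(R-2\rho,R]$ from $i$. These shells are disjoint, so we can fix $R$ with

$$\frac1n\sum_i\mathbb E\|w_i^{\rm sh}\|^2\le\frac1{k_1}.\tag{6}$$

Define $\tilde w_{(i,h)}$ by restricting $w_i$ to $B_R(i)$ and lifting each entry along a fixed shortest path starting at $(i,h)$. Put $\tilde\eta_{(i,h)}=\eta_i$. Let $\tilde v,\tilde N,\tilde\Pi$ be the objects of Lemma A.1 for these weights and the set $\tilde J$.

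*Step 2: an identity on $G_n$.* Fix a good $t$ and a level $h$. The tree around $t$ is isomorphic to its lift around $(t,h)$. Let $u$ be the vector on $G_n$ corresponding to $F_re_{(t,h)}$. Let $J$ consist of the nodes of $B_\rho(t)$ whose lifts lie in $\tilde J$. Put

$$I_t=B_\rho(t)\setminus J,\qquad S'=S\setminus I_t,\qquad Y=\sum_iu_i\phi_i,\qquad \theta=M_{S'S'}^{-1}(\Theta u)_{S'}.$$

Expand $Nu-\theta=\sum_ic_iv_i$. For $i\notin S$ we have $c_i=u_i$. For $i\in S$ we have $c_is_i=(M(Nu-\theta))_i$, which vanishes on $S'$ by (2). Hence

$$Nu=\sum_{i\in I_t}c_iv_i+\theta.\tag{7}$$

Let $\Phi$ be the operator with rows $\phi_k$, $k\in S'$. The vector $Y-\Phi^*\theta=\lambda(\Phi^*\Phi+\lambda)^{-1}Y$ has norm at most $\|Y\|$. Thus (2) gives

$$|c_i|\le|u_i|+\|\phi_i\|\,\|Y\|/\lambda\le C_1,$$

where $C_1\ge1$ depends only on $k_0,\kappa,\lambda$.

Restrict (7) to $B_{R-\rho}(t)$ and lift it. For $i\in B_\rho(t)$, the ball $B_R(i)$ contains $B_{R-\rho}(t)$, and their difference lies in the shell of $i$. The lifts of $I_t$ lie outside $\tilde J$, so $\tilde\Pi$ annihilates the corresponding $\tilde v_i$. Therefore

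$$\|\tilde\Pi\tilde NF_re_{(t,h)}\|\le\|\theta|_{B_R(t)}\|+C_1\sum_{i\in B_\rho(t)}\|w_i^{\rm sh}\|.\tag{8}$$

Each node lies in $B_\rho(t)$ for at most $k_0$ good nodes $t$. By (6), the expected square of the last term, summed over good $(t,h)$ and divided by $\tilde n$, is at most $C_1^2k_0^2/k_1$.

*Step 3: $\theta$ is small near $t$.* Condition on $S$. Write $\theta=TY$ with $T=(\Phi\Phi^*+\lambda)^{-1}\Phi$. Then $\|T\|^2\le1/(4\lambda)$, and each row $T_k$ satisfies $\|\Phi T_k\|\le1$. Split $Y=Y_0+Y_1$, where

$$Y_1=\sum_{j:\text{ lift of }j\text{ in }\Omega}(Au)_j(\psi_j-\mathbb E\psi_j).$$

Suppose $j\in\operatorname{supp}Au$ has its lift outside $\Omega$. Every node within distance $\ell$ of $j$ then belongs to $I_t$. Hence $Y_0$ is independent of $\Phi$. Let $Y'$ be an independent copy of $Y$. Replacing $Y_0$ by its copy and using the triangle inequality gives

$$\mathbb E\|\theta|_{B_R(t)}\|^2\le2\sum_{k\in S'\cap B_R(t)}\mathbb E\langle T_k,Y'\rangle^2+\frac2\lambda\mathbb E\|Y_1\|^2.\tag{9}$$

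The vectors $\psi_j$ are independent at distances above $2L$, so

$$\mathbb E\|Y_1\|^2\le\kappa\sum_{j:\text{ lift of }j\text{ in }\Omega}(Au)_j^2\,|B_{2L}(j)|^2.$$

By (5) and sparsity, the sum of this bound over good $(t,h)$ is $O(\tilde n/r)$, with a constant independent of $k_0,k_1,k_2$.

For the first term of (9), put $\nu=\lfloor n^{1/3}\rfloor$. With probability tending to one over $S$, there are $\nu$ nodes of the same type as $t$ whose $\rho$-balls are fully labeled, pairwise disjoint and disjoint from $B_\rho(t)$. The exceptional event contributes $o(1)$, because $T$ and $Y$ are bounded.

Transporting $u$ to these balls gives i.i.d. copies $Y^{(1)},\dots,Y^{(\nu)}$ of $Y$. The transported vectors have disjoint supports in $S'$ and norm at most one. Hence

$$\sum_s\langle T_k,Y^{(s)}\rangle^2\le\|\Phi T_k\|^2\le1.$$

The empirical second moment operator of the copies differs from $\mathbb E[Y\otimes Y]$ by at most $\sup\|Y\|^2/\sqrt\nu$ in expected Hilbert–Schmidt norm. It follows that

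$$\mathbb E\langle T_k,Y'\rangle^2\le\frac1\nu+\frac{\sup\|Y\|^2}{4\lambda\sqrt\nu}=o(1).$$

The sum in (9) has at most $k_2$ terms, so it is $o(1)$.

*Step 4: conclusion.* Let $U$ be $F_r$ with the columns over bad nodes set to zero. By (8) and (9), the choice of $r,k_0,k_1,k_2$ makes both $\mathbb E\|\tilde\Pi\tilde NU\|_F^2/\tilde n$ and $\|F_r-U\|_F^2/\tilde n$ arbitrarily small. The lifted weights satisfy $\mathbb E(a+b)\le\tilde nV$. Apply Lemma A.1, use $(\sqrt a+\sqrt b)^2\le2(a+b)$, and recall that $\eta_t$ is independent of the event $t\in S$. $\blacksquare$

**Proof of Theorem 3.3(a).** Choose the signs independently and uniformly. For all but $o(n)$ nodes $t$, the number $\|F_re_{(t,h)}\|$ equals its value on the infinite signed tree. On that tree, give the root height $h$, where $|h|\le\ell$. The heights along each ray then form a simple random walk.

Along each ray, let $u$ equal the function $g$ of Lemma A.2 up to and including the first node of height $\pm m$, and let it vanish afterwards. Then $Au$ is supported at heights $\pm(m-1),\pm m,\pm(m+1)$, all outside $\Omega$. The expected exit time is at most $m^2$, so

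$$\mathbb E_\tau\|u\|^2\le1+\tfrac{12}7m^2\le2m^2.$$

In particular, $u\in\ell^2$ almost surely and $F_ru=u$. This gives $1\le\|F_re_{(t,h)}\|\,\|u\|$. By Jensen's inequality,

$$\mathbb E_\tau\|F_re_{(t,h)}\|^2\ge\frac1{2m^2}.\tag{10}$$

The levels $|h|\le\ell$ make up a fraction $(2\ell+1)/(2m)\ge7/16$ of all levels. Averaging Lemma A.3 over the signs gives

$$\liminf V\ge\frac p2\cdot\frac7{16}\cdot\frac{\eta^2}{32(L+1)^2}\ge\frac{p\eta^2}{150(L+1)^2}.\qquad\blacksquare$$

**Proof of Theorem 3.3(b).** We compare $G_n$ with a nearly regular graph $G_n'$. Delete excess edges at nodes of degree above $\Delta$. Then repeatedly join two nodes of degree below $\Delta$ whose current distance exceeds $\log\log n$. No short cycle is created, and the remaining deficient nodes lie in one ball of size $o(n)$. So $G_n'$ is $\Delta$-tree-like.

The Poisson degree law shows that $O(\sqrt\Delta\,n)$ edges were changed. Put $A'=(A'_{0\text{-}1}+I)/(\Delta+1)$. On the Galton–Watson tree with root $o$, the degrees have relative fluctuations of order $\Delta^{-1/2}$, and

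$$\mathbb E\sum_{j\in B_1(o)}\Big(\frac1{\sqrt{(d_o+1)(d_j+1)}}-\frac1{\Delta+1}\Big)^2=O(\Delta^{-2}).$$

Consequently $\Delta\|A-A'\|_F^2\le(C\Delta^{-1/2}+o(1))n$.

Use the same signs for both covers, and put $T=\sqrt\Delta\,\mathbf 1_\Omega\tilde A$ and $T'=\sqrt\Delta\,\mathbf 1_\Omega\tilde A'$. Let $P$ project onto $\ker T$, so that $\operatorname{tr}P\ge\tilde n-|\Omega|$. Let $P'$ be the spectral projection of $T'^TT'$ onto $[0,x^2]$.

The spectrum of the 0-1 adjacency matrix of a $\Delta$-tree-like sequence converges to the Kesten–McKay law (McKay, 1981). Its density is $\frac{\Delta\sqrt{4(\Delta-1)-y^2}}{2\pi(\Delta^2-y^2)}\le3/\sqrt\Delta$. Interlacing therefore gives

$$\operatorname{tr}P'\le\tilde n-|\Omega|+(Cx+o(1))\tilde n.$$

Also $\|(I-P')P\|_F\le\|T'P\|_F/x\le\|T-T'\|_F/x$. With $x=\Delta^{-1/6}$,

$$\|P-P'\|_F^2=\operatorname{tr}P'-\operatorname{tr}P+2\|(I-P')P\|_F^2\le(C\Delta^{-1/6}+o(1))\tilde n.$$

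The diagonals of $P$ and $P'$ thus differ by $O(\Delta^{-1/12})$ on average.

Finally, $F_r^2\succeq P$, and for every $s$ we have $P'\succeq(F_s')^2-(1-x^2/\Delta)^{2s}I$, where $F_s'$ is defined from $G_n'$. Apply (10) to $F_s'$ with $s$ large and substitute in Lemma A.3. The statement about smaller ridges follows from the monotonicity of $V$. $\blacksquare$

**Proof of Corollary 3.2.** The kernels are bounded, since the degrees and normalized features are. Let $\Lambda^l$ be the covariance before aggregation in layer $l+1$, as in Cobanoglu (2023).

Write $\operatorname{ReLU}(x)=x/2+|x|/2$. The two parts are uncorrelated under any centered Gaussian law, so $\Lambda^l\succeq c'A\Lambda^{l-1}A$, with or without Skip-Concatenate Connections. The GNTK dominates the GNNGP. Hence $\Theta\succeq c''A^{2L}$ with probability tending to one.

The Kesten–McKay law has no atoms. By interlacing, the limiting fraction of eigenvalues of $\Theta_{SS}$ below $x$ tends to zero with $x$. Since $\sum_{t\in S}\eta_t=\operatorname{tr}\big(\Theta_{SS}(\Theta_{SS}+\lambda I)^{-1}\big)$, we get $\eta\to1$ as $\lambda\downarrow0$. Theorem 3.3(a) completes the proof. $\blacksquare$

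### A.5 Arbitrary Training (Theorem 3.4 and Corollary 3.3)

Let $\mathcal E$ be the left side of the theorem. We may assume $\mathcal E\le\sigma^2$, so that $\mathbb E\|\hat f\|^2=O(n)$.

Let $u^{(t)}=e_t-Az$ be the optimal residual in the definition of $\chi_\ell(t)$. It is supported in $B_{2L+2}(t)$ and satisfies

$$u^{(t)}_t=\|u^{(t)}\|^2=\chi_\ell(t),\qquad Au^{(t)}=0\text{ on }B_\ell(t).$$

Fix $k_0$. Call a type of $(4L+4)$-ball, with its classes, *frequent* if it has at most $k_0$ nodes and occurs at least $n^{3/4}$ times. Call $t$ *isolated* if $S\cap B_{4L+4}(t)=\{t\}$, and *vacant* if this intersection is empty.

By Chebyshev's inequality, with probability tending to one every frequent type has at least $\sqrt n$ vacant nodes. On this event, let $\mathcal I$ be the set of isolated nodes of frequent type. Otherwise let $\mathcal I$ be empty. Put

$$Z=\sum_{t\in\mathcal I}\varepsilon_tu^{(t)},\qquad \mu=\frac1n\mathbb E\sum_{t\in\mathcal I}\chi_\ell(t).$$

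Then $\mathbb E\|Z\|^2=\sigma^2n\mu$.

Let $\mathcal F$ be generated by $S$, $\varepsilon_S$, the seed and the features in $B_{L+1}(S)$. It determines $\zeta$. If $t$ is isolated or vacant, the balls in

$$u^{(t)}\cdot\hat f=\sum_j(Au^{(t)})_j\,\zeta(b_j)$$

avoid $B_{L+1}(S)$. So $\mathbb E[u^{(t)}\cdot\hat f\mid\mathcal F]$ takes a common value $\alpha_\tau$ on all isolated and vacant nodes of type $\tau$.

Each node lies in at most $k_0$ of the supports for a given frequent type. Summing over vacant nodes, on the event above,

$$\sqrt n\,\alpha_\tau^2\le k_0\,\mathbb E[\|\hat f\|^2\mid\mathcal F].$$

The number of frequent types is bounded, so Cauchy–Schwarz gives $\mathbb E\langle Z,\hat f\rangle=O(n^{3/4})$.

Now put $r=f^*+\mathbf 1_S\varepsilon-\hat f$, so that $\mathbb E\|r\|^2=n\mathcal E$. We have $\mathbb E\langle Z,f^*\rangle=0$ and $\mathbb E\langle Z,\mathbf 1_S\varepsilon\rangle=\sigma^2n\mu$. Therefore

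$$\sigma^2n\mu-o(n)=\mathbb E\langle Z,r\rangle\le\tfrac12(\sigma^2n\mu+n\mathcal E),$$

and $\mathcal E\ge\sigma^2\mu-o(1)$.

A node $t$ is isolated with probability at least $p(1-p)^{|B_{4L+4}(t)|}$. Balls with more than $k_0$ nodes contribute at most $\sigma^2(1-p)^{k_0}$ to the claimed bound. Letting $k_0\to\infty$ proves the theorem.

For the corollary, necessity is Theorem 3.4. For sufficiency, apply Theorem 3.2 with $\delta\to0$ slowly. The training error then vanishes as well: its noise part is at most $\frac{\sigma^2}n\mathbb E\sum_{t\in S}(1-\eta_t)$, and its signal part is at most $\lambda\|\omega\|^2/n$. $\blacksquare$

### A.6 Examples (Proposition 4.1)

For every polynomial $\pi$ of degree at most $R+1$ with $\pi(0)=1$, Definition 3.1 gives

$$\chi_R\le\frac1n\operatorname{tr}\pi(A)^2.\tag{11}$$

**1. Upper bound.** We may work on $\mathbb Z^d$. The critical values of $2\sum_j\cos\theta_j$ are even integers, so $-1$ is a regular value. Hence the spectral measure of $A$ gives mass at most $C_dx$ to $[-x,x]$.

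Take the largest odd $s\le R+2$ and $\pi(x)=\sin(s\arcsin x)/(sx)$. This polynomial has degree $s-1$ and satisfies $|\pi(x)|\le\min(1,1/(s|x|))$ on $[-1,1]$. Now (11) gives $\chi_R\le C_d'/s$.

**1. Lower bound.** Let $\theta_1,\dots,\theta_{d-1}$ be independent uniform angles, let $\theta_d=0$, and put $Z=\sum_je^{i\theta_j}$. Since $\mathbb E|Z|^2=d$ and $\mathbb E|Z|^4\le2d^2$, the Paley–Zygmund inequality gives $\mathbb P(|Z|\ge1/2)\ge1/4$.

On this event choose an angle $\alpha(\theta)$ with $1+2\operatorname{Re}(e^{i\alpha}Z)=0$. The function

$$u(x)=\mathbb E\Big[\exp\Big(i\sum_jx_j(\theta_j+\alpha)\Big)\ \Big|\ |Z|\ge\tfrac12\Big]$$

satisfies $Au=0$ and $u(0)=1$. By Parseval's identity, its squared norm on each hyperplane $\sum_jx_j=h$ is at most $4$. The ball $B_{R+1}(0)$ meets $2R+3$ such hyperplanes. Apply (1) to the real part of $u$ restricted to this ball.

**2.** Averaging over the automorphisms that fix the root shows that the maximizer in (1) is radial. Hence $\chi_R(t)^{-1}=\sum_{d=0}^{R+1}a_d$ on the tree. Lemma A.2 gives both bounds.

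**3.** Use $\pi(x)=(1-x^2)^{\lceil R/2\rceil}$ in (11).

**4.** The distance from $e_t$ to the range of $A$ is the norm of its projection onto $\ker A$. Square and sum over $t$. $\blacksquare$
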